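# UNIVERSALITY OF EFFICIENT FRONTIERS AND LIMITS OF DUALITY FOR REGULAR POLYNOMIAL VARIATIONAL PROBLEMS INVOLVING SECOND ORDER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective variational problems with second order derivatives, fixed end points and no side constraints are considered. The integrands are polynomials, uniformly convex in the second derivative, and the functionals are coercive. One such problem, depending on a single real parameter, is shown to have as its efficient frontier in $W^{2,2}$ the minimal points of any prescribed nonempty compact subset of the unit cube. This determines all bounded frontiers of the class. For arcs with bounded second derivative, every algorithmically enumerable system of valid dual bounds is shown to leave a gap on some problem with rational coefficients. With a partly free end point, universality holds for autonomous integrands, whereas regular autonomous problems of first order have subanalytic frontiers.

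AMS Mathematics Subject Classification: Primary 90C29, 49J05; Secondary 49N15, 49N60, 03D35.

Key words and phrases: Multiobjective variational problem; efficient frontier; proper efficiency; duality; Lavrentiev phenomenon; universality.

## 1. Introduction

The calculus of variations and mathematical programming share much of their theory. Mond and Hanson [16] carried Wolfe duality over to variational problems, and Bector and Husain [3] treated several objectives. Husain, Ahmed and Mattoo [11] admitted second derivatives. They obtained optimality conditions and duality under normality and invexity, as a dynamic counterpart of multiobjective programming. This raises the question of what remains of the analogy without such hypotheses. For polynomial programs much remains: the efficient frontier is semialgebraic, and with rational data every true rational bound can be certified by an algorithm.

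Some of this persists in infinite dimensions. Tamm [20] proved subanalyticity of extremal values under compactness and Fredholm hypotheses. Lasserre, Henrion, Prieur and Trélat [12] constructed convergent dual bounds for polynomial control problems under compactness and convexity assumptions. On the other hand, Manià [14] gave a polynomial integrand whose minimum cannot be approached by Lipschitz arcs. Ball and Mizel [2] found singular minimizers for polynomials uniformly convex in the derivative, and Ball and Knowles [1] devised a numerical method to detect them. Clarke and Vinter [7] excluded such singularities in autonomous problems of first order, while Sarychev [19] showed that they return in second order. These examples do not tell how complicated the optimal values can be.

Recently Lerario, Rizzi and Tiberio [13] disproved Sard's property for endpoint maps with smooth data. Smooth data, however, carry arbitrary functions, whereas a polynomial has finitely many coefficients. For polynomial differential equations there are undecidability results of Denef and Lipshitz [8], approximate universality theorems of Rubel [18] and of Bournez and Pouly [5], and the simulation of Turing machines by Graça, Campagnolo and Buescu [10]. These do not apply directly to an unconstrained variational problem, in which a competing arc may violate any equation at a finite price.

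In this paper we study *regular* problems: the integrands are polynomial and uniformly convex in $\ddot x$, and the functionals are coercive. We prove the following.

- In the space $W^{2,2}$, where efficient solutions exist, a single one-parameter family realizes the minimal set of every nonempty compact subset of $[0,1]^p$ exactly (Theorem 1). Thus a bounded frontier has no structure beyond what lower semicontinuity gives.
- For arcs with bounded second derivative, as in [11], no duality theory with checkable certificates is free of gaps, even for one objective and rational coefficients (Theorem 2).
- For autonomous problems with a partly free end point, universality begins precisely at the second order (Theorems 3 and 4).

The proofs borrow Manià's barrier [14], Branicky's two-phase iteration [6] with error correction as in [10], and the self-reference behind Kleene's recursion theorem [17]. The new point is that one singularity of the minimizers can enforce an infinite computation, and through it an arbitrary closed constraint, against all arcs of moderate cost. The number of unknown functions and the degrees are large, and we do not estimate them.

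## 2. Regularity and effectively closed sets

Let $I$ be a compact interval with rational end points. An arc is *admissible* if it belongs to $W^{2,2}(I,R^n)$ and satisfies the boundary conditions of the problem. Put
$$J_i(x)=\int_I f^i(t,x,\dot x,\ddot x)\,dt,\qquad i=1,\dots,p.$$
Inequalities between vectors are componentwise. A polynomial is called *rational* if its coefficients are rational.

**Definition 1 (Regularity).** A problem is regular if the $f^i$ are polynomials and there are $\alpha,\beta>0$ such that $f^i_{\ddot x\ddot x}\ge\alpha\,\mathrm{Id}$ everywhere and $J_i(x)\ge\alpha\int_I|\ddot x|^2dt-\beta$ for all admissible $x$.

**Definition 2 (Efficient frontier).** For $K\subset R^p$, let $\operatorname{Min}K$ be the set of $k\in K$ for which no other $k'\in K$ satisfies $k'\le k$. The efficient frontier of a problem is $\operatorname{Min}Y$, where
$$Y=\{k\in R^p:\ (J_1(x),\dots,J_p(x))\le k\text{ for some admissible }x\}.$$

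The frontier consists of the finite values of the efficient solutions. For a regular problem, Tonelli's semicontinuity theorem shows that $Y$ is closed. Since $Y$ is bounded below, every point of $Y$ lies above a point of the frontier.

**Definition 3 (Effectively closed set).** A set $U\subset R^q$ is effectively closed if some algorithm lists open balls, with rational centres and radii, whose union is the complement of $U$.

For $U\subset R^p\times R$ we write $U_\kappa=\{\eta:(\eta,\kappa)\in U\}$. The first lemma is a form of the recursion theorem for universal sets [17].

**Lemma 1.** *There is an effectively closed $U\subset[0,1]^{p+1}$ such that every closed $F\subset[0,1]^{p+1}$ satisfies $F_\kappa=U_\kappa$ for some $\kappa\in[0,1]$.*

*Proof.* List the rational open balls of $R^p$ effectively as $B_1,B_2,\dots$, each infinitely often. Let $\mathcal C$ be the Cantor set of numbers $\kappa=\sum\kappa_j3^{-j}$ with $\kappa_j\in\{0,2\}$. The set
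$$U=\{(\eta,\kappa)\in[0,1]^p\times\mathcal C:\ \eta\notin B_j\text{ whenever }\kappa_j=2\}$$
is effectively closed.

Given $F$, choose the digits of $\kappa$ successively. Let $\mathcal C_j$ consist of the points of $\mathcal C$ whose first $j-1$ digits are those already chosen. Put $\kappa_j=2$ exactly when $B_j\times\mathcal C_j$ misses $F$. Then $F_\kappa\subset U_\kappa$. If $(\eta,\kappa)\notin F$, there is a rational ball $B\ni\eta$ such that $B\times\mathcal C_j$ misses $F$ for all large $j$. For one such $j$ we have $B_j=B$, so $\eta\notin U_\kappa$. □

The next lemma tests membership in $U$ by a polynomial differential equation. Errors must be allowed in all its variables, including the auxiliary ones. Given a vector field $P$, a point $Z^0$ and $\delta>0$, a *run* is a $C^1$ curve $Z$ on an initial segment of $[0,\infty)$ with
$$Z(0)=Z^0,\qquad |Z'(s)-P(Z(s))|\le\delta e^{-s}.$$

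**Lemma 2.** *Let $U\subset[0,1]^q$ be effectively closed and let $A\ge q$ be an integer. There are a rational polynomial vector field $P$, a rational point $Z^0$, a number $\delta>0$ and a rational polynomial $G(Z,\omega)$, quadratic in $Z$, with the following properties. The solution $\bar Z$ of $Z'=P(Z)$, $Z(0)=Z^0$, exists for $s\ge0$ and is $O(1+s)$. If $Z$ is a run, $|\omega|\le A$ and $|\tilde\omega(s)-\omega|\le Ae^{-s}$, then $g(s)=G(Z(s),\tilde\omega(s))$ satisfies:*

*(a) $g(s)\ge1$ for $s\le1$, and for all $s$ if $\omega\in U$;*

*(b) if $\omega\notin U$ and $Z$ is defined on $[0,\infty)$, then $g\le-1$ on arbitrarily late intervals of length $\pi$.*

*Proof.* **Step 1: a counter machine.** Put $B=(30A)^2$. Let $E$ be the set of pairs $(a_0,a)\in\mathbb Z\times\mathbb Z^q$ with $a_0\ge1$ and $|a_0\omega-a|>B$ for all $\omega\in U$. Membership means that a certain closed rational ball is covered by finitely many of the balls listed for $U$. Hence $E$ is recursively enumerable, and a counter machine can list it [15].

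Record the current instruction by one additional counter for each instruction. The computation is then a sequence
$$m^{j+1}=m^j+b(m^j),\qquad m^j\in\{0,1,2,\dots\}^d,$$
where $b(m)\in\{-1,0,1\}^d$ depends only on which coordinates of $m$ vanish.

Reserve one counter $\varphi$ as a flag, one counter for $a_0$, and a difference of two counters for each component of $a$. Thus $\varphi,a_0,a$ are linear functions on $R^d$. Initially $a_0=0$, and $\varphi=1$ at steps $0$ and $1$. Each time the machine has written an element of $E$ into $(a_0,a)$, it lowers the flag to $0$ and raises it again. So if $\varphi(m^j)=0$, the pair $(a_0,a)$ is the same at steps $j-1,j,j+1$ and belongs to $E$. Every element of $E$ is displayed in this way.

**Step 2: a continuous model.** In Steps 2 and 3 we use maximum norms, and functions of vectors act componentwise. There is a continuous map $\Theta:\mathbb C^d\times R^d\to R^d$ such that
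$$T+\Theta\big(e^{iT},(T+2)^{-1}\big)=2\pi(m+b(m))\quad\text{whenever }|T-2\pi m|\le1 .$$
Indeed, $e^{iT}$ determines $T-2\pi m$. Also, $(T_\nu+2)^{-1}$ lies in $[1/3,1]$ if $m_\nu=0$ and in $[0,1/7]$ otherwise. So Tietze's theorem applies.

Consider the system
$$S'=3(\sin s)_+\big(T+\Theta(e^{iT},(T+2)^{-1})-S\big),\qquad T'=3(\sin s)_-(S-T),\tag{1}$$
with errors of size at most $0.01$ added to the right sides. Suppose that $S$ and $T$ are within $1/2$ of $2\pi m^j$ at $s=2\pi j$.

During the next half period, $T$ moves by at most $0.04$. Hence $S$ stays within $0.04$ of a convex combination of its initial value and $2\pi m^{j+1}$, in which the weight of the initial value falls to $e^{-6}$. It ends within $0.06$ of $2\pi m^{j+1}$.

During the second half period, $S$ stays within $0.1$ of that point. In the same way as before, $T$ ends within $0.2$ of it. The supposition therefore reproduces itself. Moreover,
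$$\operatorname{dist}\big(T_\nu(s),\,[2\pi m^j_\nu,2\pi m^{j+1}_\nu]\big)\le1\qquad(2\pi j\le s\le2\pi j+2\pi),\tag{2}$$
where the brackets denote the segment between the two points. The same holds for $S$. In particular $|S-T|<9$, $T_\nu\ge-1$ and $T=O(1+s)$.

**Step 3: the polynomial system.** In the right sides of (1), replace $\sin s$, $e^{iT}$ and $(T+2)^{-1}$ by $\operatorname{Im}\zeta_0$, $\zeta$ and $\rho$. Approximate the resulting functions of $(\zeta_0,\zeta,\rho,S-T)$ within $0.001$ by rational polynomials $P^S,P^T$ on the set
$$|\zeta_0|,|\zeta|,|\rho|\le2,\qquad |S-T|\le10.$$
Complex variables count as pairs of real ones. Define $P$ on $Z=(S,T,\zeta_0,\zeta,\rho)$ by
$$S'=P^S,\quad T'=P^T,\quad \zeta_0'=i\zeta_0,\quad \zeta_\nu'=iP^T_\nu\zeta_\nu,\quad \rho_\nu'=-P^T_\nu\rho_\nu^2 .$$
Choose $Z^0$ rational, with $S,T$ within $1/2$ of $2\pi m^0$, so that the quantities
$$\zeta_0e^{-is}-1,\qquad \zeta_\nu e^{-iT_\nu}-1,\qquad \rho_\nu^{-1}-T_\nu-2\tag{3}$$
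have modulus at most $\delta$ at $s=0$.

Along a run, consider the maximal initial interval on which the quantities (3) have modulus at most $\vartheta$, $|S-T|\le10$ and $T_\nu\ge-5/4$. If $\vartheta$ and $\delta$ are small, uniform continuity shows that (1) holds there with errors at most $0.01$. So Step 2 applies on this interval.

The quantities (3) are constant along exact solutions. Along the run their derivatives are $O(\delta(1+s)^2e^{-s})$, so they remain $O(\delta)$. For $\delta$ much smaller than $\vartheta$, all the defining inequalities are therefore strict. Hence the interval is the whole domain of the run. This also proves the assertion about $\bar Z$.

**Step 4: the test.** Put
$$G(Z,\omega)=|a_0(T)\omega-a(T)|^2+B\big(\varphi(T)^2-1\big).$$
Let $2\pi j\le s\le2\pi j+2\pi$. If the flag equals $1$ at steps $j$ and $j+1$, then $g(s)\ge1$ by (2). Otherwise some $(a_0,a)\in E$ is displayed, with $a_0\le j+1\le e^s$. Then (2) gives
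$$|a_0(T)\tilde\omega(s)-a(T)-2\pi(a_0\omega-a)|\le2A+2\sqrt q+2\pi A\le11A .$$
For $\omega\in U$ it follows that $g\ge(2\pi B-11A)^2-B\ge1$. This proves (a).

For $\omega\notin U$, every large $a_0$, together with a lattice point $a$ nearest to $a_0\omega$, gives an element of $E$. Let it be displayed at step $j$. On $[2\pi j,2\pi j+\pi]$ we have $|\varphi(T)|\le0.54$, and so $g\le(18A)^2-0.7B\le-1$. □

## 3. Variational problem and efficient frontiers

We consider the problem of [11] with its side constraints omitted:

$$\text{(VP)}\qquad\text{Minimize }\Big(\int_If^1(t,x,\dot x,\ddot x)dt,\dots,\int_If^p(t,x,\dot x,\ddot x)dt\Big)$$

subject to $x=\dot x=0$ at both end points of $I$.

Regularity and rationality are preserved by a rational affine change of time, and by subtracting a rational cubic from $x$. In the constructions we may therefore use any convenient interval and any rational boundary values.

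We first need a quantitative form of Manià's argument. It turns a bound on an integral into a pointwise bound of arbitrarily high order.

**Lemma 3.** *Let $k\ge2$ be an integer, $N=40k$, $H\ge1$ and $\delta>0$. There is $\theta>0$ with the following property. Suppose that $u\in W^{1,2}(0,1)$ and a vector function $\Gamma$ satisfy*
$$u(1)=1,\quad\Gamma(1)=0,\quad|\Gamma(t)-\Gamma(t')|\le H|t-t'|^{1/2},\quad\int_0^1|\Gamma|^2\dot u^N dt\le\theta,$$
*and that $t^6(t^3-u^5)\le H|\Gamma|$ on an interval $[t_0,1]\subset[0,1]$. Then:*

*(a) $u\ge\frac12t^{3/5}$ on $[t_0,1]$;*

*(b) if also $u(0)=0$ and $u^5-t^3\le|\Gamma|$ on $[0,1]$, then $|\Gamma|\le\delta t^k$ on $[t_0,1]$.*

*Proof.* Put $l=2k$, $\nu=\min(1,\delta^2/(4H^2))$ and $\mu=2^{-l}\nu/20$. For $t>0$ write $u=t^{3/5}+t^l\varrho$. Wherever $\varrho\ge-\mu$, we have $u\ge0$ and
$$|u^5-t^3|\ge t^{l+12/5}|\varrho|,\qquad \dot u\ge\tfrac12t^{-2/5}+t^l\dot\varrho .$$
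If also $\dot\varrho\ge0$, then $\dot u^N\ge(\frac12t^{-2/5})^{N-1}t^l\dot\varrho$. Since $86/5-5l\le0$, we obtain
$$|\Gamma|^2\dot u^N\ge H^{-2}2^{-N}\varrho^2\dot\varrho\tag{4}$$
at almost every point where $\varrho\ge-\mu$ and $t^6|u^5-t^3|\le H|\Gamma|$. The inequality is trivial where $\dot\varrho<0$.

Take $\theta<H^{-2}2^{-N}\mu^3/4$. By (4), $\varrho$ cannot rise from $-\mu$ to $0$ within $[t_0,1]$. As $\varrho(1)=0$, we have $\varrho>-\mu$ there. This proves (a).

Under the hypotheses of (b), $\varrho$ likewise cannot rise from $\mu/2$ to $\mu$ anywhere in $(0,1]$. Suppose that $\varrho(t_1)\ge\mu$. Then $\varrho>\mu/2$ on $(0,t_1]$. Treating the cases $u\ge2t^{3/5}$ and $u<2t^{3/5}$ separately, we find
$$u^5-t^3\ge c_0u^{2l+4}$$
near $0$, with $c_0>0$. Thus $u^{4l+8}\dot u^N$ is integrable near $0$. Since $(4l+8)/N\le3/10$, the derivative of $u^{13/10}$ belongs to $L^N$ there. Hölder's inequality gives $u^{13/10}=O(t^{1-1/N})$, contrary to $u^{13/10}\ge t^{39/50}$. Hence $|\varrho|<\mu$ on $[t_0,1]\setminus\{0\}$.

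Finally suppose that $|\Gamma(t_1)|>\delta t_1^k$ at some positive $t_1\ge t_0$. Put $h=\nu t_1^l$. The Hölder bound and $\Gamma(1)=0$ show that $t_1+h<1$ and that $|\Gamma|>\delta t_1^k/2$ on $[t_1,t_1+h]$. Across this interval, $u$ increases by at least
$$\tfrac35h(2t_1)^{-2/5}-2\mu(2t_1)^l\ge\tfrac13h\,t_1^{-2/5}.$$
Jensen's inequality yields $\int|\Gamma|^2\dot u^N dt\ge\delta^2\nu3^{-N}/4$. This is impossible if $\theta$ is smaller than that number. □

**Proposition 1.** *Let $U\subset[0,1]^{p+1}$ be effectively closed and put $c=62p$. There are rational boundary values on $[-1,1]$, a group $v\in R^p$ of components of $x$, and a rational polynomial*
$$L=\sum_j\epsilon_j\ddot x_j^2+Q(\kappa,t,x,\dot x)\,\ddot x_1^N,$$
*with $\epsilon_j>0$, $N$ even and $Q\ge0$, such that $\mathcal J_\kappa=\int_{-1}^1L\,dt$ has the following properties.*

*(i) If $\kappa\in[0,1]$, $\mathcal J_\kappa(x)\le c+1$ and $\eta=v(0)$, then $(\eta,\kappa)\in U$ and $\int\ddot v_i^2dt\ge24\eta_i^2$ for all $i$.*

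*(ii) For $(\eta,\kappa)\in U$, the number $V(\eta,\kappa)=\inf\{\mathcal J_\kappa(x):v(0)=\eta\}$ lies in $[0,c]$. It is attained at an arc with $\int\ddot v_i^2dt=24\eta_i^2$ for all $i$.*

*(iii) $V$ is continuous on $U$.*

*Proof.* **The integrand.** Apply Lemma 2 with $q=p+1$ and $A=c$, and let $r=\max(1,\deg P)$. The unknown is
$$x=(\xi,w_+,w_-,y,v,z,\sigma).$$
Here $y,v\in R^p$, the vector $z$ has the dimension of $Z$, and the other components are scalars. The component $\xi$ produces the singularity, $z$ carries the computation, and $\sigma$ applies the test to $y$. The switches $w_\pm$ confine each constraint to one half of the interval, and $v$ passes $y(0)$ to the objectives.

Put
$$u=\dot\xi,\qquad\psi=(1-t^2)^2,\qquad\chi=1-3t^2+2|t|^3,\qquad\tilde G=t^6G(t^{-3}z,(y,\kappa)),$$
and define the polynomials
$$\Gamma_y=\psi\dot y-\dot\psi y,\qquad\Gamma_z=t^{3r}\{t^{-3}(3z-t\dot z)-P(t^{-3}z)\},\qquad\Gamma_\sigma=\sigma\tilde G-t^{18}\psi,$$
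$$\Gamma=\big(u^5-t^3,\ w_+(w_+-t^2),\ w_-(w_--t^2),\ w_+\Gamma_y,\ w_+\Gamma_z,\ w_+\Gamma_\sigma,\ w_-(y-v)\big).$$
With $t=e^{-s}$ and $Z(s)=t^{-3}z(t)$, we have
$$\Gamma_z=t^{3r}(Z'-P(Z)).\tag{5}$$
Take $k=3r+20$ and $N=40k$, and set
$$L=\ddot\xi^2+\ddot w_+^2+\ddot w_-^2+|\ddot y|^2+|\ddot v|^2+\epsilon(|\ddot z|^2+\ddot\sigma^2)+\Lambda|\Gamma|^2\ddot\xi^N .$$
The rational constants $\epsilon$ and $\Lambda$ will be chosen in this order.

We shall use the following estimate. If $\tilde G\ge t^6$ on $(0,1]$ along an arc, then differentiation shows that $\Sigma=t^{18}\psi/\tilde G$ satisfies
$$\Sigma=O(t^{12}),\qquad\dot\Sigma=O(t^6),\qquad|\ddot\Sigma|\le C(1+|\ddot y|+|\ddot z|).\tag{6}$$
The constants depend only on bounds for the $C^1$ norms of $y$ and $z$.

**Reference arcs.** Let $(\eta,\kappa)\in U$. Put $\xi=\frac58|t|^{8/5}$ and $v=\eta\chi$, and
$$(w_+,w_-,y,z,\sigma)=\begin{cases}(0,\ t^2,\ \eta\chi,\ 0,\ 0),&t\le0,\\ (t^2,\ 0,\ \eta\psi,\ t^3\bar Z(-\log t),\ \Sigma),&t>0.\end{cases}$$
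Lemma 2(a) gives $\tilde G\ge t^6$ for $t>0$. The derivatives of $\bar Z$ grow polynomially in $s$, so $z\in C^2$. By (6) the arc belongs to $W^{2,2}$, and $\Gamma$ vanishes along it.

The boundary values of this arc are rational and independent of $(\eta,\kappa)$; those of $y,v,\sigma$ are zero. We prescribe these values. They give $\Gamma(\pm1)=0$ for every $\kappa$.

By (6), we can choose $\epsilon$ so that the term containing it contributes at most $1$ on all reference arcs. Their cost is then at most
$$\tfrac{18}5+8+\big(12+\tfrac{64}5+24\big)p+1\le c.\tag{7}$$

**Proof of (i).** Arcs with $\mathcal J_\kappa\le c+1$ are bounded in $W^{2,2}$ independently of $\Lambda$. Along them, $\Gamma$ therefore has a common Hölder constant $H$. Put $\delta'=\min(\delta/2,1/8)$, take $\theta$ from Lemma 3 for $k,H,\delta'$, and choose $\Lambda\ge(c+1)/\theta$.

Lemma 3(a), applied to $u(t)$ and to $-u(-t)$, gives $u(0)=0$. Part (b) then gives
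$$|\Gamma(t)|\le\delta'|t|^k\qquad(-1\le t\le1).\tag{8}$$
It follows that $|w_\pm|\le2t^2$, and that $w_\pm\ne t^2/2$ for $t\ne0$. By continuity and the boundary values, $w_+>t^2/2$ on $(0,1]$ and $w_->t^2/2$ on $[-1,0)$.

Now (8) shows that $\Gamma_y\to0$ as $t\downarrow0$, and that $y-v=O(t^2)$ for $t<0$. Hence
$$y(0)=v(0)=\eta,\qquad\dot y(0)=\dot v(0)=0,\qquad w_\pm(0)=\dot w_\pm(0)=0.\tag{9}$$
On each half interval, $\eta_i\chi$ is the cubic with the same end values and slopes as $v_i$. It therefore minimizes $\int\ddot v_i^2dt$ there. This gives $\int\ddot v_i^2dt\ge24\eta_i^2$.

By (5) and (8), $Z$ is a run. Also $|y|,|\dot y|\le\sqrt{c+1}$ on $[0,1]$. So Lemma 2 applies with $\omega=(\eta,\kappa)$ and $\tilde\omega(s)=(y(e^{-s}),\kappa)$.

If $\omega\notin U$, then $g$ changes sign after $s=1$, and $\tilde G$ vanishes at some $t\in(0,1/e)$. At that point $|\Gamma_\sigma|=t^{18}\psi>t^{18}/2$. But (8) gives $|\Gamma_\sigma|\le t^{18}/4$. Hence $\omega\in U$.

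**Proof of (ii).** The bound on $V$ is (7). Suppose that $\kappa_j\to\kappa$ and $x_j\rightharpoonup x$ in $W^{2,2}$. Then $\Gamma_j\to\Gamma$ uniformly, and $|\Gamma_j|^{2/N}\ddot\xi_j\rightharpoonup|\Gamma|^{2/N}\ddot\xi$ in $L^2$. Consequently $\mathcal J_\kappa(x)\le\liminf\mathcal J_{\kappa_j}(x_j)$. Thus $V$ is attained and is lower semicontinuous on $U$.

Take a minimizer and make these replacements:

- on $[-1,0]$, replace $w_+$ by $0$ and $y$ by $\eta\chi$;
- on $[0,1]$, replace $w_-$ by $0$;
- on $[-1,1]$, replace $v$ by $\eta\chi$.

By (9) the new arc is admissible. None of the quadratic integrals increases. On each half interval, each component of $\Gamma$ is either unchanged or becomes zero. So the new arc is a minimizer with the required property.

**Proof of (iii).** It remains to prove upper semicontinuity. Let $x$ be the minimizer just obtained. Along it, $\tilde G\ge t^6$ for $t>0$, and $\sigma-\Sigma=\Gamma_\sigma/\tilde G=O(t^{12})$.

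Let $\phi$ be a smooth function with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Put $\phi_h(t)=\phi(t/h)$. The function $\sigma-\Sigma\in W^{2,2}(0,1)$ vanishes at $0$ together with its derivative. Hence $\phi_h(\sigma-\Sigma)\to\sigma-\Sigma$ in $W^{2,2}(0,1)$ as $h\to0$.

Given $(\eta^*,\kappa^*)\in U$, modify $x$ as follows. Put $v^*=\eta^*\chi$ everywhere and $y^*=\eta^*\chi$ on $[-1,0]$. On $[0,1]$ put
$$y^*=y+(\eta^*-\eta)\psi,\qquad\sigma^*=\Sigma^*+\phi_h(\sigma-\Sigma),$$
where $\Sigma^*=t^{18}\psi/\tilde G^*$ is formed with $y^*$ and $\kappa^*$. The run $Z$ is unchanged, and $|y^*(t)-\eta^*|\le ct$. So Lemma 2(a) gives $\tilde G^*\ge t^6$, and $x^*$ is admissible.

The only component of $\Gamma$ that changes is $w_+\Gamma_\sigma$ on $(0,1]$. It is multiplied by $\phi_h\tilde G^*/\tilde G$. Fix $h$ and let $(\eta^*,\kappa^*)\to(\eta,\kappa)$ in $U$. Then $\tilde G^*/\tilde G\to1$ uniformly where $\phi_h\neq0$. Also $\Sigma^*\to\Sigma$ in $W^{2,2}$, by (6) and dominated convergence. Therefore $\limsup V(\eta^*,\kappa^*)$ exceeds $V(\eta,\kappa)$ by at most a quantity that tends to zero with $h$. □

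We now establish the main result.

**Theorem 1 (Universality).** *For every $p$ there are an integer $n$ and rational polynomials $f^i(\kappa,t,x,\dot x,\ddot x)$, $i=1,\dots,p$, with $x\in R^n$, such that (VP) is regular for every real $\kappa$ and the following holds. For each nonempty compact $K\subset[0,1]^p$ there is $\kappa\in[0,1]$ for which the efficient frontier of (VP) in $W^{2,2}$ is exactly $\operatorname{Min}K$.*

*Proof.* Apply Proposition 1 to the set $U$ of Lemma 1, and put
$$f^i=L+\frac{c+1}{24}\,\ddot v_i^2-\frac c2 .$$
This problem is regular. Extend $V$ to a continuous function from $[0,1]^{p+1}$ to $[0,c]$, and define
$$\Phi_i(\eta,\kappa)=V(\eta,\kappa)+(c+1)\eta_i^2-c .$$
Lemma 1, applied to $F=\Phi^{-1}(K)$, supplies $\kappa$ such that
$$U_\kappa=\{\eta\in[0,1]^p:\Phi(\eta,\kappa)\in K\}.$$

We claim that $\Phi(\cdot,\kappa)$ maps $U_\kappa$ onto $K$. For $k\in K$ and $\varrho\in[0,c]$, put
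$$\eta_i(\varrho)=\Big(\frac{k_i+c-\varrho}{c+1}\Big)^{1/2}\in[0,1].$$
The continuous map $\varrho\mapsto V(\eta(\varrho),\kappa)$ of $[0,c]$ into itself has a fixed point. At that point $\Phi(\eta(\varrho),\kappa)=k$, which proves the claim.

By Proposition 1(ii), every point of $K$ is therefore the value of an admissible arc. Conversely, let $x$ be admissible. If $\mathcal J_\kappa(x)\le c+1$, then Proposition 1(i) shows that its value lies above $\Phi(v(0),\kappa)\in K$. Otherwise $J_i(x)>1$ for all $i$, so its value lies above every point of $K$. Thus $Y=K+R^p_+$, and $\operatorname{Min}Y=\operatorname{Min}K$. □

**Corollary 1.** *A nonempty bounded set $F\subset R^p$ is the efficient frontier in $W^{2,2}$ of a regular problem (VP) if and only if $F=\operatorname{Min}\overline F$.*

*Proof.* For a frontier $F$ we have $\overline F\subset Y$, and every point of $Y$ lies above a point of $F$. This gives necessity. Sufficiency follows from Theorem 1 after translating and dilating the objectives. □

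An efficient value $k$ is *proper* in the sense of Geoffrion [9] if there is $M$ with the following property: whenever $k'$ is attained and $k'_i<k_i$, some $j$ satisfies $k_i-k'_i\le M(k'_j-k_j)$.

**Corollary 2.** *There is a regular problem (VP) with two objectives whose frontier in $W^{2,2}$ is a curve of positive length, on which the properly efficient values form a set of length zero.*

*Proof.* Let $K$ be the graph of $1-\phi$, where $\phi$ is an increasing homeomorphism of $[0,1]$ with $\phi'=0$ almost everywhere. At a value that is proper with constant $M$, all difference quotients of $\phi$ lie in $[1/M,M]$. The corresponding abscissae form a null set on which $\phi$ is Lipschitz. So these values have length zero. Take the union over integers $M$. □

**Remark.** The efficient solutions in Theorem 1 have unbounded second derivatives, by Lemma 3(a). They lie outside the space used in [11]. We turn to that space next.

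## 4. Duality

In this section $p=1$. Let $X$ be the set of admissible arcs with bounded second derivative. The proofs apply equally to any class between $C^2$ and $W^{2,\infty}$.

**Proposition 2.** *Let $U\subset[0,1]$ be effectively closed. There is a rational polynomial $f(\kappa,t,x,\dot x,\ddot x)$, giving a regular problem (VP) for every $\kappa$, such that*
$$\inf_X\int_If\,dt\ge3\quad(\kappa\in U),\qquad\inf_X\int_If\,dt\le2\quad(\kappa\in[0,1]\setminus U).$$

*Proof.* We provide a smooth route onto the singular curve $u=t^{3/5}$ that is open only while $G\le0$.

Apply Lemma 2 with $q=A=1$. On $[0,1]$ take $x=(\xi,z,w,\sigma)$, $u=\dot\xi$ and $\tilde G=t^6G(t^{-3}z,\kappa)$. With $\Gamma_z$, $k$ and $N$ defined as before, put
$$\Gamma=\big(u^5-t^3+w^2,\ \Gamma_z,\ w^2(\tilde G+\sigma^2)\big),$$
$$f=\ddot\xi^2+\epsilon(|\ddot z|^2+\ddot w^2+\ddot\sigma^2)+\Lambda|\Gamma|^2\ddot\xi^N .$$
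Prescribe the boundary values of the arc $\xi=\frac58t^{8/5}$, $z=t^3\bar Z(-\log t)$, $w=\sigma=0$.

Fix smooth functions $\phi_1,\phi_2,\phi_3$ on $[0,\infty)$ such that:

- $\phi_1=0$ on $[0,3]$ and $\phi_1=1$ on $[4,\infty)$;
- $\phi_2$ is supported in $[1,4]$, and $\phi_1^5+\phi_2^2=1$ on $[2,\infty)$;
- $\phi_3$ is supported in $(1,5)$ and equals $1$ on $[2,4]$.

Suppose that $\kappa\notin U$, and take $z=t^3\bar Z(-\log t)$. By Lemma 2(b), there are arbitrarily small $h$ with $\tilde G\le-t^6$ on $[h,5h]$. For these $h$, put $\xi(0)=0$ and
$$u=t^{3/5}\phi_1(t/h),\qquad w=t^{3/2}\phi_2(t/h),\qquad\sigma=(-\tilde G)^{1/2}\phi_3(t/h).$$
This arc is of class $C^2$. Its penalty term vanishes, because $\Gamma=0$ for $t\ge2h$ and $\dot u=0$ for $t\le3h$.

As $h\to0$, we have $\int\dot u^2dt\to9/5$ and $\ddot\sigma=O(h|\log h|^C)$. The integral $\int(|\ddot z|^2+\ddot w^2)dt$ is independent of $h$ and $\kappa$. Choose $\epsilon$ so that it contributes at most $1/10$.

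To restore the value of $\xi(1)$, add to $u$ a multiple, of size $O(h^{8/5})$, of a fixed smooth function supported in $(1/2,1)$. For any fixed $\Lambda$, this changes the cost by $o(1)$. So the infimum is at most $2$.

Now choose $\Lambda$ so large that every arc of cost at most $3$ meets the integral bound of Lemma 3. Here we use the number $\delta$ of Lemma 2 and a common Hölder constant $H\ge3$.

Let $\kappa\in U$ and let $x$ be such an arc. Then $u(0)=0$, and $u^5-t^3\le|\Gamma|$ everywhere. Let $t_0\ge0$ be the least number such that $\tilde G\ge t^6/2$ on $[t_0,1]$. Lemma 2(a) gives $t_0<1$. On this interval $t^6w^2\le2|\Gamma|$, whence
$$t^6(t^3-u^5)\le3|\Gamma|.$$
Lemma 3(b) and (5) show that $Z$ is a run for $t\ge t_0$. If $t_0>0$, Lemma 2(a) gives $\tilde G(t_0)\ge t_0^6$, contrary to the minimality of $t_0$.

Thus $t_0=0$, and $u\ge\frac12t^{3/5}$ by Lemma 3(a). Since $u(0)=0$, the arc does not belong to $X$. □

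A weak duality theorem serves to produce lower bounds. The bounds obtainable from any dual problem, by proofs in a sound and effectively axiomatized theory, can be listed by an algorithm. This motivates the next definition.

**Definition 4 (Dual and primal schemes).** Consider pairs $(f,\gamma)$, where $f$ is a rational polynomial giving a regular problem (VP) and $\gamma$ is rational. A *dual scheme* is a recursively enumerable set of such pairs with $\gamma\le\inf_X\int_If\,dt$. A *primal scheme* is a recursively enumerable set of such pairs with $\gamma\ge\min_{W^{2,2}}\int_If\,dt$.

**Theorem 2 (Unavoidable Gap).** *(a) For every dual scheme there is a rational regular $f$ for which all bounds in the scheme are at most $\inf_X\int_If\,dt-1$.*

*(b) For every primal scheme there is a rational regular $f$ for which all bounds in the scheme are at least $\min_{W^{2,2}}\int_If\,dt+1$.*

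*In each case $f$ can be taken from a fixed one-parameter polynomial family. In particular, neither optimal value can be computed within $1/4$ by an algorithm.*

*Proof.* Obtain $U$ from $[0,1]$ by deleting the interval $(\frac34 2^{-j},\frac54 2^{-j})$ whenever the $j$-th Turing machine halts, $j\ge1$. This set is effectively closed. It contains $2^{-j}$ exactly when machine $j$ does not halt, and the set of such $j$ is not recursively enumerable.

Let $f_j$ be the integrand of Proposition 2 with $\kappa=2^{-j}$. If (a) failed, then machine $j$ would fail to halt exactly when the scheme contains a pair $(f_j,\gamma)$ with $\gamma>2$. This would enumerate those $j$, which is a contradiction.

For (b), use the integrand $L$ of Proposition 1 for the set $\{0\}\times U$, with $\kappa=2^{-j}$. Its minimum is at most $c$ if machine $j$ does not halt, and exceeds $c+1$ otherwise. Argue as before with the pairs for which $\gamma<c+1$.

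Finally, an algorithm with error at most $1/4$ would give a scheme whose gap is at most $1/2$. □

## 5. Natural boundary values

If part of an end point is left free, the dependence on $t$ can be removed. The order of the problem then becomes decisive.

**Theorem 3 (Autonomous Universality).** *The conclusion of Theorem 1 holds on $I=[0,1]$ with integrands independent of $t$, for a problem in which $p$ components of $x(0)$ are free and all other boundary values of $x$ and $\dot x$ are fixed rational numbers.*

*Proof.* We adapt the construction of Section 3, with the set $U$ of Lemma 1. Take $x=(\tau,\xi,y,z,\sigma)$. Replace $t$ by $\tau$ in $\psi$, $\tilde G$, $\Gamma_\sigma$ and $\Sigma$, and put
$$\Gamma_z=\tau^{3r}\{\tau^{-3}(3z\dot\tau-\tau\dot z)-\dot\tau P(\tau^{-3}z)\},\qquad\Gamma=(u^5-\tau^3,\ \Gamma_z,\ \Gamma_\sigma),$$
$$L=4(c+1)\ddot\tau^2+\ddot\xi^2+|\ddot y|^2+\epsilon(|\ddot z|^2+\ddot\sigma^2)+\Lambda|\Gamma|^2\ddot\xi^N .$$
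The reference arcs are the right halves of the earlier ones, with $\tau=t$. Prescribe their boundary values, except for $y(0)$. Their cost $\mathcal J_\kappa=\int_0^1L\,dt$ is at most $c$.

If $\mathcal J_\kappa(x)\le c+1$, then $|\dot\tau-1|\le1/2$. So $\tau$ can serve as the independent variable. This change multiplies the Hölder constant in Lemma 3 by at most $2$, and the integral there by at most $2^N$. Since $u(0)=0$ is prescribed, a sufficiently large $\Lambda$ gives $|\Gamma|\le\delta'\tau^k$.

For $\tau=e^{-s}$ and $Z=\tau^{-3}z$, we have
$$\Gamma_z=\dot\tau\,\tau^{3r}(Z'-P(Z)),\qquad|y-y(0)|\le2\sqrt{c+1}\,\tau.$$
Thus $Z$ is a run. The last paragraph of the proof of Proposition 1(i) gives $(y(0),\kappa)\in U$.

The function $V(\eta,\kappa)=\min\{\mathcal J_\kappa(x):y(0)=\eta\}$ is attained and lower semicontinuous on $U$, as before. For upper semicontinuity, use
$$y^*=y+(\eta^*-\eta)\psi(\tau),\qquad\sigma^*=\Sigma^*+\phi_h(\sigma-\Sigma).$$
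Only $\Gamma_\sigma$ changes, and (6) holds with $|\ddot\tau|$ added on the right. So the proof of Proposition 1(iii) applies.

Finally put $f^i=L-2(c+1)y_i\dot y_i-c$. Since $y(1)=0$,
$$J_i(x)=\mathcal J_\kappa(x)+(c+1)y_i(0)^2-c.$$
The problem is regular. The proof of Theorem 1 now applies with the same formula for $\Phi$ and with $y(0)$ in place of $v(0)$. □

For problems of first order, we define regularity with $\dot x$ in place of $\ddot x$, and take arcs in $W^{1,2}$. The following contrast rests on the classical regularity of autonomous problems (compare [7]).

**Theorem 4 (First Order Problems).** *Let $f^i(x,\dot x)$ define a regular autonomous problem on $[0,1]$, with $x(1)$ and any set of components of $x(0)$ prescribed. Then its efficient frontier is subanalytic.*

*Proof.* Fix $C$, and let $x$ be efficient with all $J_i(x)\le C$. Then $\|x\|_\infty$ and $\|\dot x\|_2$ are bounded in terms of $C$. So $|\dot x|\le M_0$ on a set of measure at least $1/2$, where $M_0$ depends only on $C$ and the problem.

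We have
$$\frac{\partial}{\partial\varrho}\big[\varrho f^i(x,\dot x/\varrho)\big]=-H^i(x,\dot x/\varrho),\qquad H^i(x,v)=v^Tf^i_v-f^i\ge\tfrac\alpha2|v|^2-f^i(x,0).$$
Suppose that $|\dot x|>M>M_0$ on a set of positive measure, which we may take to be at most $1/2$. Stretch time by the factor $3/2$ on this set. Shrink it by the factor $1/2$ on a set of equal measure where $|\dot x|\le M_0$. If $M$ is large in terms of $C$, every $J_i$ strictly decreases. Hence $|\dot x|\le M$ almost everywhere.

The $J_i$ are therefore differentiable at $x$ along Lipschitz variations. By separation, $x$ is an extremal of $\lambda^Tf$ for some $\lambda\ge0$ with $\sum\lambda_i=1$. By uniform convexity, the Euler equation is an analytic differential equation in normal form, depending analytically on $\lambda$.

Consider the pairs $(\lambda,\dot x(1))$ whose extremal exists on $[0,1]$, satisfies $|\dot x|\le M$, and meets the boundary conditions. They form a compact subanalytic set, near which the $J_i$ are analytic. Their values therefore form a compact subanalytic set $S$ [4].

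The set $S$ consists of attained values, and it contains all efficient values in $(-\infty,C]^p$. Hence those efficient values form the set $\operatorname{Min}(S\cap(-\infty,C]^p)$, which is subanalytic. Since $C$ is arbitrary, the theorem follows. □

## 6. Nonlinear programming

The static counterpart of the problems in [11] is

$$\text{(NP)}\qquad\text{Minimize }f(x)\quad\text{subject to }g(x)\le0 .$$

Suppose that $f$ and $g$ are polynomial. By the Tarski–Seidenberg theorem, the frontier of (NP) is semialgebraic and has finitely many components. For rational data, every rational bound is decidable.

Theorem 4 shows that regular autonomous problems of first order retain a local form of this geometric finiteness. With second derivatives, both the finiteness and the decidability are lost, even without side constraints. The frontier in $W^{2,2}$ may be any nonempty compact subset of the simplex $\{k\ge0:\ k_1+\dots+k_p=1\}$, and no dual scheme recovers all the infima over $X$. A gap-free duality theory with checkable certificates for (VP) over $X$ therefore requires some hypothesis beyond regularity.

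## REFERENCES

1. J. M. Ball and G. Knowles, *A numerical method for detecting singular minimizers*, Numer. Math. **51** (1987), 181–197.
2. J. M. Ball and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal. **90** (1985), 325–388.
3. C. R. Bector and I. Husain, *Duality for multiobjective variational problems*, J. Math. Anal. Appl. **166** (1992), 214–229.
4. E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS **67** (1988), 5–42.
5. O. Bournez and A. Pouly, *A universal ordinary differential equation*, Log. Methods Comput. Sci. **16** (2020), no. 1.
6. M. S. Branicky, *Universal computation and other capabilities of hybrid and continuous dynamical systems*, Theoret. Comput. Sci. **138** (1995), 67–100.
7. F. H. Clarke and R. B. Vinter, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73–98.
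8. J. Denef and L. Lipshitz, *Decision problems for differential equations*, J. Symbolic Logic **54** (1989), 941–950.
9. A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.
10. D. S. Graça, M. L. Campagnolo and J. Buescu, *Computability with polynomial differ
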